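# Matrix-valued Network Autoregression with Cell-specific Coefficients: Exact Moment Conditions and the Price of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on network effects in matrix-valued time series currently relies on a few latent groups and a long observation period. We study the model in which every cell has its own network effects, self-momentum, covariate effects and noise distribution. We show that a signed sum of determinants satisfies Cramer's rule exactly in expectation, although the regressors respond to past noise. This eliminates any fixed number of heterogeneous slopes within a bounded number of periods.

We assume bounded degrees, stable dynamics, regular nonrandom covariates, and independent sub-Gaussian noise whose law is constant over time. We also need an excitation condition, which holds when one of the two networks has effects bounded away from zero. For every $T$ above a constant, the minimax error for the average network effect over $n$ cells is then of order
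$$(nT)^{-1/2}+s\,e^{-\Theta(T)},$$
where $s$ is the dispersion of that effect alone. Heterogeneity in the other coefficients does not affect the rate. When the effect is constant on the cells considered and a variance is nondegenerate, we obtain normal inference with $T$ fixed.

**KEY WORDS:** Feedback; Incidental parameters; Matrix-valued time series; Minimax rate; Network data.

## 1 Introduction

Many panels are indexed by two populations, each carrying its own network, and a basic goal is to measure the influence transmitted through each network. Network autoregression (Zhu et al., 2017) does this for one network. Ren et al. (2022) proposed the group matrix network autoregression (GMNAR) model for two, and Ren et al. (2026) extended it to tensors.

Their Yelp application illustrates the problem. The response $Y_{ijt}$ records the activity of user $i$ in district $j$ during quarter $t$. Users are linked by friendship and districts by adjacency. A city has tens of thousands of user–district pairs, but only 36 quarters are observed.

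The first challenge is heterogeneity. A user's attachment to a district, and her responsiveness there, depend on where she lives and works. These are attributes of the pair and need not follow any grouping of users and districts. If they are similar among friends, ignoring them can create a spurious social effect.

The second challenge is feedback. Today's shock enters tomorrow's regressors, so a separate regression for each pair generally has a bias of order $1/T$ (Nickell, 1981; Pesaran and Smith, 1995). Averaging over pairs shrinks the standard error and leaves this bias in place.

Let $(a_{1ii'})$ and $(a_{2j'j})$ be the two adjacency matrices, with zero diagonals and positive degrees $n_{1i}=\sum_{i'}a_{1ii'}$ and $n_{2j}=\sum_{j'}a_{2j'j}$. For $i\le N_1$ and $j\le N_2$ we consider

$$
Y_{ijt}=\underbrace{\alpha_{ij}Y_{ij(t-1)}}_{\text{Self-momentum}}
+\underbrace{\lambda_{ij}\sum_{i'}\frac{a_{1ii'}}{n_{1i}}Y_{i'j(t-1)}}_{\text{Social effect}}
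+\underbrace{\gamma_{ij}\sum_{j'}\frac{a_{2j'j}}{n_{2j}}Y_{ij'(t-1)}}_{\text{Spatial effect}}
+\mathbf x_{ijt}^\top\boldsymbol\zeta_{ij}+\varepsilon_{ijt}. \tag{1.1}
$$

The vector $\mathbf x_{ijt}$ collects an intercept and the user and district covariates. The GMNAR model sets $\alpha_{ij}=\alpha_{g_ih_j}$, $\lambda_{ij}=\lambda_{g_i}$ and $\gamma_{ij}=\gamma_{h_j}$, and groups the covariate effects in the same way. We impose no relation among the coefficients of different cells, and ask how well the social and spatial effects can still be estimated.

Our contributions are as follows. The last three require Assumptions 1–5 of Section 4.1: bounded degrees, stability, independent noise with time-invariant laws, regular covariates, and excitation.

First, we give a finite-sample identity that eliminates any fixed number of unit-specific slopes on regressors with linear, time-invariant feedback (Theorem 1). It needs neither stationarity nor knowledge of the feedback or the noise law.

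Second, when all cells concerned are excited, we estimate the average of one coefficient over $n$ cells with error $O\{(nT)^{-1/2}+se^{-cT}\}$, for all $T$ above a constant (Theorem 2). Here $s$ is the mean absolute deviation of that coefficient, and the estimator does not need to know it. In particular, a common social effect is estimable at the parametric rate with $T$ fixed, even when every cell has its own spatial effect, momentum and intercept.

Third, for network effects we prove a lower bound of the same form on every system of bounded-degree networks, provided $s$ and the excitation threshold are below a constant (Theorem 3). The two bounds differ only in constants, including the one in the exponent.

Lastly, if a network effect does have separated latent groups, we recover them without knowing their number. Under a variance condition that is automatic for Gaussian noise, we obtain normal inference with $T$ fixed (Theorem 4 and Corollary 1).

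Section 2 states the general model and reviews related work. Section 3 constructs the estimators, Section 4 gives their properties, and Section 5 concludes. All proofs are in the Appendix.

## 2 Network Autoregression with Cell-specific Coefficients

### 2.1 General Model and Notations

We write $u,v$ for cells and $[k]=\{1,\dots,k\}$. Each cell $u$ has $k\ge2$ known, nonempty and disjoint neighborhoods $\mathcal N_1(u),\dots,\mathcal N_k(u)$, with $\mathcal N_1(u)=\{u\}$. Let $X^a_{ut}$ be the average of $Y_{v(t-1)}$ over $v\in\mathcal N_a(u)$, and let $\mathbf X_{ut}=(X^1_{ut},\dots,X^k_{ut})^\top$. The general model is

$$
Y_{ut}=\mathbf X_{ut}^\top\boldsymbol\beta_u+\mathbf x_{ut}^\top\boldsymbol\zeta_u+\varepsilon_{ut},\qquad t\in[T],\quad \mathbf x_{ut}\in\mathbb R^p. \tag{2.1}
$$

Model (1.1) has $k=3$ and $\boldsymbol\beta_u=(\alpha_{ij},\lambda_{ij},\gamma_{ij})^\top$. In the tensor model with $k-1$ networks, a cell is a $(k-1)$-tuple, and $\mathcal N_{a+1}(u)$ is obtained by replacing its $a$th index with a neighbor in the $a$th network.

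Stack the responses in a vector $\mathbf Y_t$. Then $\mathbf X_{ut}=\mathbf J_u\mathbf Y_{t-1}$ for a known matrix $\mathbf J_u$, and the transition matrix $\mathbf B$ has rows $\boldsymbol\beta_u^\top\mathbf J_u$. Draw an arrow $v\to u$ when $v\in\mathcal N_a(u)$ for some $a\ge2$. Let $\vec d(u,v)$ be the length of the shortest directed path from $u$ to $v$, possibly infinite. Let $\operatorname{dist}(u,v)$ be the distance when directions are ignored.

Fix a coordinate $a_0\in[k]$ and a set $\mathcal S$ of $n$ cells, such as a row, a group of rows or the whole matrix. Write $\theta_u$ for coordinate $a_0$ of $\boldsymbol\beta_u$. The target and its dispersion are
$$
\bar\theta=\frac1n\sum_{u\in\mathcal S}\theta_u,\qquad s=\frac1n\sum_{u\in\mathcal S}|\theta_u-\bar\theta| .
$$
For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. The noise up to time $t$ generates the $\sigma$-field $\mathcal F_t$.

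### 2.2 Comparisons with Existing Literature

The closest models are the grouped network autoregressions of Zhu, Xu and Fan (2022) and Ren et al. (2022, 2026). The normal limit in Ren et al. (2022) requires correct group numbers, a separation condition, and $\sqrt T\gg\log(N_1N_2)$. Zhu et al. (2023) study incomplete matrix-valued series and also need $T$ to grow for their bias to vanish. Our assumptions are not nested with those of Ren et al. (2022). We allow far more heterogeneity and bounded $T$, but we restrict degrees and covariates, use a stronger stability condition, and require excitation.

A second line of work concerns random coefficient panels. With strictly exogenous regressors, unit-level regressions are conditionally unbiased (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012). With unrestricted feedback, mean coefficients are generally not identified in short panels (Chamberlain, 2022; Lee, 2025); see Bonhomme (2025) for a survey. Bonhomme, Dano and Graham (2025) characterize the moments that remain valid under unrestricted feedback in likelihood models. Positive fixed-$T$ results for heterogeneous autoregressions, under further restrictions and without network interaction, appear in Mavroeidis, Sasaki and Welch (2015), Pesaran and Yang (2023), and Tang and Yu (2026). In (2.1) the feedback is unknown, cell-specific and high-dimensional. It is, however, linear and time-invariant, and this is what we exploit.

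Several ingredients have precedents. Ahn and Schmidt (1995) derive moments from time-constant variances, and Han, Phillips and Sul (2014) remove dynamic panel bias by a special differencing, both with common slopes. Second-order neighbors serve as instruments in Bramoullé, Djebbari and Fortin (2009). Our sequential weights are a scalar form of the online decorrelation of Deshpande et al. (2018). Our lower bound matches two priors on polynomials, as in Lepski, Nemirovski and Spokoiny (1999). To our knowledge, the identity in Theorem 1 is new, as is the resulting rate in which only the dispersion of the target appears.

## 3 Model Estimation

Fix an integer $\ell\ge2k$ and a threshold $c_0>0$. Let $L=(2^{k-1}+2)\ell$, so that $L=6\ell$ in model (1.1). Divide the sample into $K=\lfloor T/L\rfloor$ blocks. Block $b$ covers $(t_b,t_b+L]$, where $t_b=(b-1)L$, and has anchor $\tau=t_b+2\ell$. Its first $\ell$ periods are a burn-in, the next $\ell$ give a pilot fit, and the rest enter the determinants below.

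### 3.1 A Differenced Determinant

Fix a cell $u$ and a block. For a time series $V$, define the contrasts
$$
\Delta_a^\nu V=V_{\tau+a+\nu\ell}-\sum_{t=k+1}^{\ell}\phi_{at}V_{\tau+t+\nu\ell},\qquad a\in[k],\quad 0\le\nu<2^{k-1}. \tag{3.1}
$$
The weights $\phi_{at}$ are the least-norm solution of $\Delta_a^\nu\mathbf x_u=\mathbf 0$ for all these $\nu$. If the only covariate is an intercept, then $\phi_{at}=1/(\ell-k)$.

Let $\mathcal P$ be the collection of subsets of $[k]$ with at least two elements. For $\mathcal J\subseteq\mathcal P$, let $\nu_a(\mathcal J)$ count the members of $\mathcal J$ that contain $a$. For $k$ time series define
$$
\mathcal D(V^1,\dots,V^k)=\sum_{\mathcal J\subseteq\mathcal P}(-1)^{|\mathcal J|}
\det\big(\Delta_a^{\nu_a(\mathcal J)}V^{a'}\big)_{a,a'\in[k]} . \tag{3.2}
$$
For $k=2$, this is one determinant minus the same determinant $\ell$ periods later. For $k=3$ it has sixteen terms.

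The form $\mathcal D$ is multilinear and alternating, and it vanishes if one argument is a covariate. Given an instrument $Z_{ub}$, set
$$
A_{ub}=Z_{ub}\,\mathcal D(X_u^1,\dots,X_u^k).
$$
Define $R_{ub}$ and $m_{ub}$ in the same way, with $X_u^{a_0}$ replaced by $Y_u$ and by $\varepsilon_u$, respectively. Model (2.1) gives
$$
R_{ub}=\theta_uA_{ub}+m_{ub}. \tag{3.3}
$$
The determinants have removed every other coefficient of the cell. The signed sum in (3.2) will remove the feedback bias from $m_{ub}$.

### 3.2 Construction of the Instrument

The instrument must not depend on the noise of cell $u$ after time $\tau$. Call $e=(v,h)$ an *admissible shock* for $u$ if
$$
\operatorname{dist}(u,v)\le k,\qquad 0\le h\le\min\{k-1,\ \vec d(u,v)\}.
$$
It stands for $\varepsilon_{v(\tau+h)}$. The response of $\mathbf X_{u(\tau+a)}$ to this shock is the vector $\mathbf r_{e,a}$, equal to column $v$ of $\mathbf J_u\mathbf B^{a-1-h}$ if $a>h$, and to zero otherwise.

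For a set $I=\{e_1,\dots,e_k\}$ of $k$ distinct admissible shocks, define
$$
\kappa_{uI}=\sum_{\pi}\det\big(\mathbf r_{e_{\pi(1)},1},\dots,\mathbf r_{e_{\pi(k)},k}\big),\qquad
\kappa_u^2=\sum_I\kappa_{uI}^2, \tag{3.4}
$$
where $\pi$ runs over the permutations of $[k]$. These are polynomials in the coefficients of the cells within distance $k$ of $u$. They measure whether admissible shocks move the $k$ regressors along linearly independent paths.

Let $\mathcal X_{vt}=(\mathbf X_{vt}^\top,\mathbf x_{vt}^\top)^\top$. With sums over $\tau-\ell<t\le\tau$, the pilot fit of cell $v$ is
$$
\boldsymbol\Gamma_v=\frac1\ell\sum_t\mathcal X_{vt}\mathcal X_{vt}^\top,\qquad
\widehat{\boldsymbol\vartheta}_v=\Big(\boldsymbol\Gamma_v+\frac1\ell\mathbf I\Big)^{-1}\frac1\ell\sum_t\mathcal X_{vt}Y_{vt},\qquad
\widehat\sigma_v^2=\frac1\ell+\frac1\ell\sum_t(Y_{vt}-\mathcal X_{vt}^\top\widehat{\boldsymbol\vartheta}_v)^2 .
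$$
For $e=(v,h)$ put $\widehat\xi_e=(Y_{v(\tau+h)}-\mathcal X_{v(\tau+h)}^\top\widehat{\boldsymbol\vartheta}_v)/\widehat\sigma_v^2$. Substitute the pilot coefficients in (3.4) to obtain $\widehat\kappa_{uI}$ and $\widehat\kappa_u^2$. The instrument is
$$
Z_{ub}=\frac{\sum_I\widehat\kappa_{uI}\prod_{e\in I}\widehat\xi_e}{\max(\widehat\kappa_u^2,c_0)}. \tag{3.5}
$$
The pilot is inconsistent because $\ell$ is fixed. Its error affects the strength of the instrument but not its validity.

### 3.3 Pooled and Sequential Estimators

Let $K_1=\lfloor K/2\rfloor$. Set $\eta_b=\min\{1/\ell,\ 8/(K_1+1-b)\}$ for $b\le K_1$, and $\eta_b=1/\ell$ for $b>K_1$. Let $r_0=L+k+1$. Let $\chi_{ub}$ be the indicator that $|Y_{vt_b}|\le\ell$ for every $v$ within distance $r_0$ of $u$.

**Algorithm 1** (Estimation of an average effect).

1. Compute $A_{ub}$ and $R_{ub}$ for all $u\in\mathcal S$ and $b\in[K]$.
2. The *pooled estimator* $\widetilde\theta$ is $\sum_{u,b}R_{ub}/\sum_{u,b}A_{ub}$, truncated to $[-1,1]$. It is zero if the denominator vanishes.
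3. For each $u$, start from $Q_{u0}=1$ and compute, for $b=1,\dots,K$,
$$
\omega_{ub}=\eta_b\chi_{ub}Q_{u(b-1)},\qquad Q_{ub}=Q_{u(b-1)}-\omega_{ub}A_{ub}.
$$
4. The *sequential estimator* is
$$
\widehat\theta=\frac1n\sum_{u\in\mathcal S}\Big(\sum_{b=1}^K\omega_{ub}R_{ub}+Q_{uK}\widetilde\theta\Big).
$$

By (3.3), $Q_{ub}$ is the part of the weight of cell $u$ that is still missing after $b$ blocks. Step 3 drives it toward zero, and Step 4 assigns the remainder to the pooled estimate. Neither clustering nor numerical optimization is involved.

## 4 Theoretical Properties

### 4.1 Exact Moment Conditions

Our first result does not involve the network structure.

**Theorem 1.** *Let $\varepsilon_t$, $t>\tau$, be i.i.d. with mean zero and $k$ finite moments, and independent of a $\sigma$-field $\mathcal G$. Suppose that for $a\in[k-1]$ and $t>\tau$,*
$$
V_t^a=\bar V_t^a+\sum_{\tau<t'\le t}\psi^a_{t-t'}\,\varepsilon_{t'},
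$$
*where $\bar V^a$ is $\mathcal G$-measurable and $\psi^a$ is nonrandom. Then, for any nonrandom weights in (3.1),*
$$
E\{\mathcal D(V^1,\dots,V^{k-1},\varepsilon)\mid\mathcal G\}=0 .
$$

The impulse responses $\psi^a$ and the paths $\bar V^a$ are arbitrary, and feedback may act immediately. To obtain rates we use the following conditions, with constants $d$, $C_0\ge2$, $\rho\in(0,1)$ and $\pi_0\in(0,1]$.

**Assumption 1** (Networks). Each cell has at most $d$ cells at distance one.

**Assumption 2** (Stability). The absolute entries of each $\boldsymbol\beta_u$ sum to at most $\rho$, and $\|\boldsymbol\zeta_u\|\le C_0$. The initial values are nonrandom with $|Y_{u0}|\le C_0$.

**Assumption 3** (Distribution of Noise Term). The $\varepsilon_{ut}$ are independent across $u$ and $t$. Their law may depend on $u$ but not on $t$. They have mean zero and variance $\sigma_u^2\ge1/C_0$, and $E\exp(z\varepsilon_{ut})\le\exp(C_0z^2/2)$ for all real $z$.

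**Assumption 4** (Covariates). The covariates are nonrandom with $\|\mathbf x_{ut}\|\le C_0$. In every cell and block, the smallest eigenvalue of $\ell^{-1}\sum_{\tau-\ell<t\le\tau}\mathbf x_{ut}\mathbf x_{ut}^\top$ is at least $1/C_0$. The weights in (3.1) exist and satisfy $\sum_t\phi_{at}^2\le C_0/\ell$.

**Assumption 5** (Excitation). At least $\pi_0n$ cells of $\mathcal S$ satisfy $\kappa_u^2\ge c_0$.

Assumption 4 holds for cell fixed effects. Further covariates are allowed when their $2^{k-1}$ shifted copies, together with the intercept, have well-conditioned Gram matrices on the windows used. Assumption 5 is a rank condition, and the next result shows how the product of networks supplies it.

**Proposition 1.** *Let Assumption 1 hold. In (i)–(iii), consider model (1.1), a cell $u=(i,j)$, and indices $i',j'$ with $a_{1ii'}=a_{2j'j}=1$.*

*(i) We have $\kappa_u\ge d^{-3}\max(|\gamma_{i'j}|,|\lambda_{ij'}|)$.*

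*(ii) If $a_{1i'i}=0$ or $a_{2jj'}=0$, then $\kappa_u\ge d^{-2}$ for all coefficient values.*

*(iii) Fix the network effects, and draw the $\alpha_{ij}$ independently from densities bounded by $C_1$. Then Assumption 5 holds with $\pi_0=1/2$ and $c_0=(8C_1d^2)^{-2}$, with probability tending to one as $n\to\infty$.*

*(iv) In the tensor model, suppose the effects of the first $k-2$ networks are at least $c_1\in(0,1]$ in every cell. Then $\kappa_u\ge(c_1/d)^{k^2}$ for all $u$.*

By (i), spatial effects bounded away from zero excite every cell, whatever the social effects are. This covers undirected networks and the hypothesis of no social effect. The useful shock is a friend's activity in an adjacent district, which reaches the regressors of $u$ one period later than a direct neighbor's shock. The condition is a real restriction: in (1.1) it fails if both networks are undirected, all network effects vanish and the momentum is constant.

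We call $(k,p,d,\rho,C_0,c_0,\pi_0)$ the *model constants*. Let $\mathcal G_{ub}$ be generated by all noise terms except $\varepsilon_{ut}$, $t>\tau$.

**Proposition 2.** *Under Assumptions 1–4, $E(m_{ub}\mid\mathcal G_{ub})=0$. Moreover, for every $q\ge1$,*
$$
|EA_{ub}-\min(1,\kappa_u^2/c_0)|\le C\ell^{-1/2},\qquad E|A_{ub}|^q+E|m_{ub}|^q\le C_q. \tag{4.1}
$$
*The bounds (4.1) also hold conditionally on $\mathcal F_{t_b}$, on the event $\{\chi_{ub}=1\}$. The constants depend only on $q$ and the model constants, and not on $\ell$.*

### 4.2 Estimation Consistency and the Minimax Rate

**Theorem 2.** *There is an $\ell_0$, depending only on the model constants, such that the following holds for each fixed $\ell\ge\ell_0$. Under Assumptions 1–5, for all $n\ge1$, $T\ge L$ and $q\ge2$,*
$$
\|\widetilde\theta-\bar\theta\|_q\le C_q\{(nT)^{-1/2}+s\}. \tag{4.2}
$$
*If $\pi_0=1$, then also*
$$
E|\widehat\theta-\bar\theta|\le C\{(nT)^{-1/2}+s\,e^{-cT}\}. \tag{4.3}
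$$
*The positive constants depend only on $\ell$, $q$ and the model constants.*

The factor $s$ in (4.3) comes from the exactness of Theorem 1. A correction that only reduced the feedback bias would leave a remainder at $s=0$, and that remainder would dominate as $n\to\infty$ with $T$ fixed. The next theorem shows that neither term in (4.3) can be removed.

**Theorem 3.** *There are positive constants $c_*,s_*,c,C$, depending only on $(k,d,\rho)$, with the following property. Fix any networks satisfying Assumption 1, any nonrandom covariates, any $\mathcal S$ and $T$, and a network coordinate $a_0\ge2$. Let $c_0\le c_*$ and $0\le s_0\le s_*$. Then*
$$
\inf_{\check\theta}\ \sup\ E|\check\theta-\bar\theta|\ \ge\ c\{(nT)^{-1/2}+s_0\,e^{-CT}\}.
$$
*The infimum is over all estimators. The supremum is over models with $s\le s_0$ that satisfy Assumptions 2, 3 and 5 with $\pi_0=1$.*

Under the conditions of both theorems, these bounds determine how long a panel must be. The parametric rate is attained once $T\ge C\log(2+ns_0^2)$. No estimator attains it if $ns_0^2\to\infty$ and $T\le c\log(ns_0^2)$. Thus, for the rate at which a network effect is estimated, a group structure matters only through the dispersion of that same effect.

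### 4.3 Asymptotic Normality and Group Membership

Let $\widehat m_{ub}=R_{ub}-\widetilde\theta A_{ub}$, and define
$$
\Omega=\operatorname{var}\Big(\sum_{u\in\mathcal S}\sum_bm_{ub}\Big),\qquad
\widehat\Omega=\sum_b\ \sum_{u,v\in\mathcal S:\ \operatorname{dist}(u,v)\le r_0}\widehat m_{ub}\widehat m_{vb}.
$$

**Theorem 4.** *Let Assumptions 1–5 hold with fixed $\ell\ge\ell_0$ and $T\ge L$. Suppose $nT\to\infty$, $s=o\{(nT)^{-1/2}\}$ and $\liminf\Omega/(nT)>0$. Then*
$$
\widehat\Omega^{-1/2}\Big(\sum_{u,b}A_{ub}\Big)(\widetilde\theta-\bar\theta)\to_dN(0,1).
$$
*The condition on $\Omega$ holds automatically when the noise is Gaussian.*

The length $T$ may stay fixed. We finally return to latent groups, now imposed on the social effect only.

**Corollary 1.** *In model (1.1), suppose $\lambda_{ij}=\lambda_{g_i}$ with unknown memberships and an unknown number of groups. Let Assumptions 1–4 hold with fixed $\ell\ge\ell_0$ and $T\ge L$, and let Assumption 5 hold for each row. Fix $\epsilon>0$, put $\delta=N_1^\epsilon(N_2T)^{-1/2}$, and suppose the effects of different groups differ by more than $2\delta$.*

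*Sort the row-wise pooled estimates and cut the list at every gap larger than $\delta$. As $N_1\to\infty$, this recovers the groups and their number with probability tending to one. The conclusion of Theorem 4 then holds for any given group with its estimated membership, provided that group satisfies the variance condition.*

## 5 Concluding Remarks

Under Assumptions 1–5, the effect of one network can be estimated at the parametric rate from a bounded number of periods whenever it is constant on the cells considered. The momentum, the covariate effects and the effects of the other networks may all vary from cell to cell. When the effect itself varies and all cells are excited, the additional error is its own dispersion times an exponentially small factor, and this error cannot be avoided.

Several questions remain. The constant $\ell_0$ has not been optimized and may be large, and we have not studied numerical performance or efficiency constants. The exponents in Theorems 2 and 3 are not matched. We also do not know whether Assumption 5 can be removed for undirected networks. Unbounded degrees, common shocks and contemporaneous effects are outside our results.

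## Appendix

Constants $c,C,C_q$ may change from line to line. From Section A.4 on they may depend on $\ell$, unless stated otherwise. Assumption 2 implies that the absolute row sums of $\mathbf B^t$ are at most $\rho^t$. We use Burkholder's inequality in the form $\|\sum_iD_i\|_q^2\le C_q\sum_i\|D_i\|_q^2$, valid for martingale differences and $q\ge2$.

### A.1 Proof of Theorem 1

Condition on $\mathcal G$ and expand the determinants in (3.2). Fix one assignment of the $k$ series to the $k$ rows, and let $a_*$ be the row receiving $\varepsilon$. Write $W_a(\nu)$ for $\Delta_a^\nu$ applied to the series in row $a$. It suffices to show that
$$
\sum_{\mathcal J\subseteq\mathcal P}(-1)^{|\mathcal J|}E\prod_{a}W_a\{\nu_a(\mathcal J)\}=0. \tag{A.1}
$$

The impulse responses depend only on time differences. Hence there are nonrandom functions $g_a$ on $\mathbb Z$, vanishing for large arguments, such that
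$$
W_a(\nu)=EW_a(\nu)+\sum_{t>\tau}g_a(t-\nu\ell)\,\varepsilon_t .
$$
For the row $a_*$ we have $EW_{a_*}(\nu)=0$, and $g_{a_*}(t)=0$ for $t\le\tau$.

By the moment–cumulant formula, each expectation in (A.1) is a sum, over partitions of $[k]$, of products of joint cumulants. Fix a partition, and let $J$ be its part containing $a_*$. If $J=\{a_*\}$, the product is zero.

Otherwise $J\in\mathcal P$. Since the noise is i.i.d., the joint cumulant of this part equals
$$
\operatorname{cum}_{|J|}(\varepsilon)\sum_{t>\tau}\prod_{a\in J}g_a(t-\nu_a\ell).
$$
The factor with $a=a_*$ vanishes for $t\le\tau$, so the sum may be extended to all $t\in\mathbb Z$. It is therefore unchanged when every $\nu_a$ with $a\in J$ increases by one.

Pair each family $\mathcal J$ not containing $J$ with $\mathcal J\cup\{J\}$. This increases $\nu_a$ by one exactly for $a\in J$. The cumulant of $J$ is unchanged, the other parts are unaffected, and the sign is reversed. The contribution of every partition thus cancels, which proves (A.1). ∎

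### A.2 Proof of Proposition 1

For (i)–(iii), order the regressors as in (1.1), and take $e_1=(u,0)$ and $e_2=((i,j'),1)$. Then
$$
\mathbf r_{e_1,1}=(1,0,0)^\top,\qquad \mathbf r_{e_2,1}=\mathbf 0,\qquad \mathbf r_{e_2,2}=(0,0,1/n_{2j})^\top .
$$

(i) Take $e_3=((i',j'),1)$. This cell lies in no neighborhood of $u$, so $\mathbf r_{e_3,1}=\mathbf r_{e_3,2}=\mathbf 0$. Only the identity permutation contributes to (3.4). The second entry of $\mathbf r_{e_3,3}$ is $\gamma_{i'j}/(n_{1i}n_{2j})$, so $|\kappa_{uI}|=|\gamma_{i'j}|/(n_{1i}n_{2j}^2)$. Exchanging the two networks gives the other bound.

(ii) If $a_{1i'i}=0$, then $e_3=((i',j),2)$ is admissible. Again only the identity contributes, and $|\kappa_{uI}|=1/(n_{1i}n_{2j})$. The other case is symmetric.

(iii) Take $e_3=((i',j),1)$. Two permutations contribute, and
$$
\kappa_{uI}=\frac{\alpha_{ij'}-\alpha_{i'j}}{n_{1i}n_{2j}}+\text{terms not involving the }\alpha\text{'s}.
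$$
Hence $P(\kappa_{uI}^2<c_0)\le2C_1d^2\sqrt{c_0}=1/4$. Each of these events is independent of all but a bounded number of the others, so Chebyshev's inequality gives the claim.

(iv) Fix a neighbor of each index of $u$. Let $u_a$ be obtained by replacing the first $a$ indices with these neighbors. Take the shocks $(u,0)$ and $(u_a,1)$ for $a\in[k-1]$.

One application of $\mathbf B$ changes at most one index. The shock $(u_a,1)$ therefore cannot affect $\mathbf X_u$ before time $\tau+a+1$, and at that time it affects only the regressors of networks $1,\dots,a$. So a single permutation contributes, and its matrix is triangular. The diagonal entry for network $a$ is a sum over paths that restore the first $a-1$ indices. Every term is positive, and the entry is at least $d^{-1}(c_1/d)^{a-1}$. Multiplying these entries gives the claim. ∎

### A.3 Proof of Proposition 2

**Validity.** The noise $\varepsilon_{ut}$ with $t>\tau$ can affect $Y_{v(\tau+h)}$ or $\mathbf X_{v(\tau+h)}$ only if $\vec d(u,v)\le h-1$. The pilot fits use times up to $\tau$. Hence $Z_{ub}$ is $\mathcal G_{ub}$-measurable. By linearity of (2.1), each $X_u^a$ has the form required in Theorem 1, with $\mathcal G=\mathcal G_{ub}$. Since $\mathcal D$ is alternating, $E(m_{ub}\mid\mathcal G_{ub})=0$.

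**A common representation.** The statistics use only responses $Y_{vt}$ with $\operatorname{dist}(u,v)\le k+1$ and $t_b+\ell\le t\le t_b+L$. Each has the form
$$
Y_{vt}=\mu_{vt}+\sum_{t_*<t'\le t}(\mathbf B^{t-t'}\boldsymbol\varepsilon_{t'})_v,\qquad |\mu_{vt}|\le C. \tag{A.2}
$$
Unconditionally, this holds with $t_*=0$. Given $\mathcal F_{t_b}$ with $\chi_{ub}=1$, it holds with $t_*=t_b$, because the state at $t_b$ contributes at most $\ell\rho^\ell\le C$. The rest of the proof uses only (A.2) and (2.1), so it covers both cases. In particular, $\|Y_{vt}\|_q\le C_q$.

**Accuracy of the pilot.** Let $F_t$ be a product of two entries of $\mathcal X_{vt}$. By (A.2),
$$
\|E(F_t\mid\mathcal F_{t-h})-E(F_t\mid\mathcal F_{t-h-1})\|_q\le C_q\rho^h .
$$
Apply Burkholder's inequality for each $h$ and sum over $h$. This shows that every entry of $\boldsymbol\Gamma_v-E\boldsymbol\Gamma_v$ is $O(\ell^{-1/2})$ in every $L^q$.

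The entries of $\mathbf X_{vt}$ contain averages of the noise at time $t-1$ over disjoint sets. Hence $\operatorname{var}(\mathbf y^\top\mathbf X_{vt})\ge\|\mathbf y\|^2/(C_0d)$. We also have
$$
E(\mathbf y^\top\mathbf X_{vt}+\mathbf z^\top\mathbf x_{vt})^2\ge\tfrac12(\mathbf z^\top\mathbf x_{vt})^2-C\|\mathbf y\|^2 .
$$
These two bounds and Assumption 4 give $\lambda_{\min}(E\boldsymbol\Gamma_v)\ge c$.

Thus $(\boldsymbol\Gamma_v+\ell^{-1}\mathbf I)^{-1}$ has norm at most $2/c$ outside an event of probability $O(\ell^{-q})$, for every $q$. Its norm never exceeds $\ell$, so it is bounded in every $L^q$. With $\boldsymbol\vartheta_v=(\boldsymbol\beta_v^\top,\boldsymbol\zeta_v^\top)^\top$,
$$
\widehat{\boldsymbol\vartheta}_v-\boldsymbol\vartheta_v=(\boldsymbol\Gamma_v+\ell^{-1}\mathbf I)^{-1}\Big(\ell^{-1}\sum_t\mathcal X_{vt}\varepsilon_{vt}-\ell^{-1}\boldsymbol\vartheta_v\Big).
$$
The inequalities of Burkholder and Hölder show that this is $O(\ell^{-1/2})$ in every $L^q$. The same then holds for $\widehat\sigma_v^2-\sigma_v^2$. Since $1/\widehat\sigma_v^2\le\ell$, the argument used for the inverse matrix bounds $1/\widehat\sigma_v^2$ in every $L^q$.

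Let $Z^*$ be (3.5) with the true $\kappa$'s and with $\xi_e=\varepsilon_{v(\tau+h)}/\sigma_v^2$ in place of $\widehat\xi_e$. The number of sets $I$ does not depend on $\ell$, so
$$
\|Z_{ub}-Z^*\|_q\le C_q\ell^{-1/2}.
$$
Also $\sum_t|\phi_{at}|\le\sqrt{C_0}$, so all the determinants are bounded in every $L^q$. This proves the moment bounds in (4.1). It also lets us replace $Z_{ub}$ by $Z^*$ in $EA_{ub}$ at a cost of $O(\ell^{-1/2})$.

**Strength.** Let $\mathbf W_1,\dots,\mathbf W_k\in\mathbb R^k$ be affine functions of the noise, and let $\partial_e\mathbf W_a$ be the coefficient of shock $e$. Their determinant is a polynomial of degree at most $k$ in independent centered variables. Its only monomial that is not orthogonal to $\prod_{e\in I}\xi_e$ is the product of the $k$ shocks in $I$. Hence
$$
E\Big\{\prod_{e\in I}\xi_e\cdot\det(\mathbf W_1,\dots,\mathbf W_k)\Big\}
=\sum_\pi\det(\partial_{e_{\pi(1)}}\mathbf W_1,\dots,\partial_{e_{\pi(k)}}\mathbf W_k).
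$$
The responses decay geometrically, and $\max_t|\phi_{at}|\le(C_0/\ell)^{1/2}$. Therefore
$$
\partial_e\Delta_a^0\mathbf X_u=\mathbf r_{e,a}+O(\ell^{-1/2}),\qquad
\partial_e\Delta_a^\nu\mathbf X_u=O(\rho^\ell)\quad(\nu\ge1).
$$
The empty family in (3.2) contributes $\kappa_{uI}+O(\ell^{-1/2})$, and each other family contributes $O(\rho^\ell)$. Summing over $I$ gives $EA_{ub}=\kappa_u^2/\max(\kappa_u^2,c_0)+O(\ell^{-1/2})$. ∎

### A.4 Two Lemmas on Dependence

For a statistic $F$ of block $b$ and an integer $r\ge1$, let $F^{(r)}$ be its value when all noise at times up to $t_b-r$ is set to zero. The modified process satisfies (2.1) in block $b$ with the original noise. Hence $E(m_{ub}^{(r)}\mid\mathcal G_{ub})=0$ as well.

**Lemma 1.** *Let $w_{ub}$ be $\mathcal F_{t_b}$-measurable with all moments finite. For $q\ge2$,*
$$
\Big\|\sum_{u,b}w_{ub}m_{ub}\Big\|_q^2\le C_q\sum_{u,b}\|w_{ub}m_{ub}\|_q^2 .
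$$
*The same holds with $m_{ub}-m_{ub}^{(r)}$ in place of $m_{ub}$. Moreover, $E(m_{ub}m_{vb'})=0$ unless $b=b'$ and $\operatorname{dist}(u,v)\le r_0$.*

*Proof.* Shocks travel at most one edge per period. So the term indexed by $(v,b')$ is $\mathcal G_{ub}$-measurable if $b'<b$, or if $b'=b$ and $\operatorname{dist}(u,v)>r_0$. With Proposition 2, this gives the last claim.

By Assumption 1, the cells can be colored with a bounded number of colors so that cells of the same color are more than $r_0$ apart. Order the terms of one color first by block and then arbitrarily. All terms preceding $(u,b)$ are $\mathcal G_{ub}$-measurable, so the terms form a martingale difference sequence. Apply Burkholder's inequality to each color. ∎

**Lemma 2.** *Let $F_1,\dots,F_M$ be distinct statistics of the form $A_{ub}$, $m_{ub}$, or $m_{ub}m_{vb}$ with $\operatorname{dist}(u,v)\le r_0$. For $q\ge2$,*
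$$
\|F_i-F_i^{(r)}\|_q\le C_q\rho^r,\qquad
\Big\|\frac1M\sum_i(F_i-EF_i)\Big\|_q\le C_qM^{-c},
$$
*where $c>0$ does not depend on $q$. Each $F_i^{(r)}$ shares noise terms with at most $C^r$ of the others.*

*Proof.* Each $F_i$ is a function of a bounded number of responses. For fixed $\ell$, all inverses in Section 3.2 are bounded. The function is therefore locally Lipschitz, with a Lipschitz constant of polynomial growth. Each response changes by at most $C_q\rho^r$ in $L^q$, and Hölder's inequality gives the first bound.

The variable $F_i^{(r)}$ involves only noise at times in $(t_b-r,t_b+L]$ and at cells within distance $2r_0+r$ of $u$. This gives the last claim. We may therefore split the $F_i^{(r)}$ into at most $C^r+1$ classes of independent variables. The norm of the centered average is then at most $C_q(\rho^r+C^rM^{-1/2})$. Take $r=1+\lfloor c'\log M\rfloor$ with $c'$ small. ∎

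### A.5 Proof of Theorem 2

Note that $K\asymp T$. Choose $\ell_0$ so that the error $C\ell^{-1/2}$ in (4.1) is at most $\pi_0/2$. We enlarge $\ell_0$ twice below.

**Step 1: the pooled estimator.** Let $\bar A$ and $\bar m$ be averages over $\mathcal S\times[K]$. Then $E\bar A\ge\pi_0/2$. Lemma 2, applied with a high moment, gives $P(\bar A<\pi_0/4)\le C_q(nK)^{-q/2}$. By (3.3), the untruncated ratio differs from $\bar\theta$ by
$$
\bar A^{-1}\Big\{\bar m+\frac1{nK}\sum_{u,b}A_{ub}(\theta_u-\bar\theta)\Big\}. \tag{A.3}
$$
Lemma 1 gives $\|\bar m\|_q\le C_q(nK)^{-1/2}$, and the second term in braces has $L^q$ norm at most $C_qs$. Truncation cannot increase the error, and it keeps the error below 2. This proves (4.2).

From now on $\pi_0=1$.

**Step 2: few blocks are skipped.** We claim that for each $u$ and each set $\mathcal B$ of $h$ blocks,
$$
P(\chi_{ub}=0\text{ for all }b\in\mathcal B)\le4^{-h}. \tag{A.4}
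$$
Constants in this step do not depend on $\ell$. On the event in (A.4), there are signs and cells $v_b$ within distance $r_0$ of $u$ such that $\sum_{b\in\mathcal B}\pm Y_{v_bt_b}>h\ell$. There are at most $\{2(d+1)^{r_0}\}^h\le e^{C\ell h}$ such choices.

For each choice, the sum has mean at most $Ch$. Its coefficients on the noise have absolute sum at most $h/(1-\rho)$. Each coefficient is at most $1/(1-\rho)$ in absolute value, since the times $t_b$ are distinct. By Assumption 3, the sum exceeds $h\ell$ with probability at most $e^{-c\ell^2h}$ when $\ell$ is large. Enlarging $\ell_0$ gives (A.4).

**Step 3: the missing weight decays.** On $\{\chi_{ub}=1\}$, Proposition 2 gives
$$
E\{(1-\eta_bA_{ub})^4\mid\mathcal F_{t_b}\}\le1-2\eta_b+C\eta_b^2\le e^{-\eta_b}.
$$
The last inequality holds after enlarging $\ell_0$, because $\eta_b\le1/\ell$ and this $C$ does not depend on $\ell$. Hence $Q_{ub}^4\exp(\sum_{b'\le b}\eta_{b'}\chi_{ub'})$ is a supermartingale starting at one.

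Put $H_b=\sum_{b'\le b}\eta_{b'}$. Expanding the product below and using (A.4),
$$
E\exp\Big(-\sum_{b'\le b}\eta_{b'}\chi_{ub'}\Big)
=e^{-H_b}E\prod_{b'\le b}\{1+(e^{\eta_{b'}}-1)(1-\chi_{ub'})\}
\le e^{-H_b}\prod_{b'\le b}\Big(1+\frac{\eta_{b'}}2\Big)\le e^{-H_b/2}.
$$
The Cauchy–Schwarz inequality now yields
$$
EQ_{ub}^2\le e^{-H_b/4}. \tag{A.5}
$$
In particular, $EQ_{uK}^2\le e^{-K/(8\ell)}$.

**Step 4: the weights are small.** For $b\le K_1+1$, write $h=K_1+1-b$. Then
$$
H_{b-1}=\sum_{i=h+1}^{K_1}\min(1/\ell,\,8/i)\ge8\log\frac{K_1+1}{h+1}-C .
$$
By (A.5), $EQ_{u(b-1)}^2\le C(h+1)^2/K^2$. For $b\le K_1$ we have $\eta_b\le8/h$, so $E\omega_{ub}^2\le C/K^2$. For $b>K_1$ we have $H_{b-1}\ge H_{K_1}$, which gives the same bound. Thus $\sum_bE\omega_{ub}^2\le C/K$.

**Step 5: conclusion.** Since $\sum_b\omega_{ub}A_{ub}=1-Q_{uK}$, equation (3.3) gives
$$
\widehat\theta-\bar\theta=\frac1n\sum_{u,b}\omega_{ub}m_{ub}+\frac1n\sum_uQ_{uK}(\widetilde\theta-\theta_u).
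$$
The weight $\omega_{ub}$ is $\mathcal F_{t_b}$-measurable and vanishes unless $\chi_{ub}=1$. Proposition 2 therefore gives $E(\omega_{ub}m_{ub})^2\le CE\omega_{ub}^2$. By Lemma 1 and Step 4, the first term has $L^2$ norm at most $C(nK)^{-1/2}$.

The second term has $L^1$ norm at most
$$
\max_u\|Q_{uK}\|_2\,\big(\|\widetilde\theta-\bar\theta\|_2+s\big).
$$
Step 3 and (4.2) complete the proof of (4.3). ∎

### A.6 Proof of Theorem 3

**A family of excited models.** Take $\mathbf Y_0=\mathbf 0$ and $\boldsymbol\zeta_u=\mathbf 0$. Color the cells with colors $1,\dots,D$, where $D=d^2+1$, so that distinct cells within distance two have different colors. Give a cell of color $h$ the momentum $\alpha_u=\rho h/(2D)$.

First let all network effects be zero. Choose $v_a\in\mathcal N_a(u)$ and take the shocks $(v_a,0)$, $a\in[k]$. Then (3.4) is a Vandermonde determinant:
$$
|\kappa_{uI}|=\frac{\prod_{a<a'}|\alpha_{v_a}-\alpha_{v_{a'}}|}{\prod_a|\mathcal N_a(u)|}\ge d^{-k}\Big(\frac{\rho}{2D}\Big)^{k(k-1)/2}.
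$$
The polynomials $\kappa_{uI}$ are uniformly Lipschitz on the stable parameter set. Hence there are $c_*>0$ and $s_*\in(0,\rho/2]$ such that $\kappa_u^2\ge c_*$ for all $u$ whenever every $\theta_v$ lies in $[0,s_*]$ and the other network effects are zero. All models below are of this kind.

**The parametric term.** Use standard Gaussian noise. Compare $\theta_u\equiv0$ with the model having $\theta_u=\delta$ on $\mathcal S$ and zero elsewhere. Both have $s=0$. Their Kullback–Leibler divergence is
$$
\frac{\delta^2}2\sum_{u\in\mathcal S}\sum_tE(X^{a_0}_{ut})^2\le C\delta^2nT .
$$
Le Cam's two-point bound with $\delta=c(nT)^{-1/2}$ gives a risk of at least $c(nT)^{-1/2}$.

**The heterogeneity term.** Let $\mathcal S'\subseteq\mathcal S$ consist of at least $n/D$ cells of one color. The sets $\{u\}\cup\mathcal N_{a_0}(u)$, $u\in\mathcal S'$, are disjoint. Take $\theta_u\in\{0,s_0\}$ on $\mathcal S'$ and zero elsewhere, so that $s\le s_0$.

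In the cells of $\mathcal N_{a_0}(u)$, $u\in\mathcal S'$, let the noise equal $\pm1$ with probability $z_u/2$ each, and zero otherwise. In all other cells let it be a random sign. Assumption 3 holds when $z_u\in[1/2,1]$. The data from the different sets are independent, and the remaining data are independent of them with a fixed law.

Let $P_{\theta,z}$ be the law of the data in one such set. The probability of each path is a polynomial in $z$ of degree at most $M=dT$. At $z=0$ the neighbors stay at zero, so $P_{0,0}=P_{s_0,0}$.

Put $z_h=(M+h)/(2M)$ for $0\le h\le M$. Lagrange interpolation gives
$$
P_{\theta,0}=\sum_hg_hP_{\theta,z_h},\qquad g_h=\prod_{h'\ne h}\frac{z_{h'}}{z_{h'}-z_h},\qquad\sum_hg_h=1 .
$$
Moreover,
$$
G=\sum_h|g_h|\le\sum_h\frac{(2M)^M}{h!\,(M-h)!}=\frac{(4M)^M}{M!}\le(4e)^M .
$$

We define two priors for $(\theta_u,z_u)$. Both choose $z_h$ with probability $|g_h|/G$. The first sets $\theta_u=s_0$ if $g_h>0$ and $\theta_u=0$ otherwise, and the second does the opposite. The difference of the two resulting data laws is
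$$
G^{-1}\sum_hg_h(P_{s_0,z_h}-P_{0,z_h})=G^{-1}(P_{s_0,0}-P_{0,0})=0,
$$
while the prior means of $\theta_u$ differ by $s_0/G$.

Apply each prior independently over $\mathcal S'$. The full data have the same law in both cases. The prior means of $\bar\theta$ differ by at least $s_0/(DG)$, and its prior standard deviation is at most $s_0/(2\sqrt n)$. By the triangle inequality, every estimator has maximal risk at least
$$
\frac{s_0}{2DG}-\frac{s_0}{2\sqrt n}.
$$
If $\sqrt n\ge2DG$, this is at least $s_0/(4DG)\ge cs_0e^{-CT}$. Otherwise $(nT)^{-1/2}\ge(2DG\sqrt T)^{-1}\ge cs_0e^{-CT}$, and the parametric bound already covers both terms. ∎

### A.7 Proofs of Theorem 4 and Corollary 1

**Normality.** Lemmas 1 and 2 give
$$
\Big\|\sum_{u,b}(m_{ub}-m_{ub}^{(r)})\Big\|_2\le C\rho^r(nK)^{1/2}. \tag{A.6}
$$
We use the following consequence of Chen and Shao (2004). Suppose $M$ centered variables have bounded third absolute moments and a dependency graph of bounded degree, and their sum has variance at least $cM$. Then the standardized sum tends in law to $N(0,1)$ as $M\to\infty$.

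By Lemma 2, (A.6) and the condition on $\Omega$, this applies to the $m_{ub}^{(r)}$ for each large fixed $r$. Letting $r\to\infty$ in (A.6) gives $\Omega^{-1/2}\sum_{u,b}m_{ub}\to_dN(0,1)$. In (A.3), the second term in braces is $O_p(s)=o_p\{(nK)^{-1/2}\}$. The truncation is inactive with probability tending to one, because $|\bar\theta|\le\rho<1$.

**Variance estimation.** If $\widehat m$ is replaced by $m$ in $\widehat\Omega$, the result has mean $\Omega$ by Lemma 1. It differs from this mean by $o_p(nK)$ by Lemma 2. Since $\widehat m_{ub}-m_{ub}=(\theta_u-\widetilde\theta)A_{ub}$, Hölder's inequality and (4.2) show that the replacement changes $\widehat\Omega$ by $o_p(nK)$. Hence $\widehat\Omega/\Omega\to_p1$, and the limit in Theorem 4 follows.

**Gaussian noise.** Add $\delta$ to $\theta_u$ for all $u\in\mathcal S$, and write $E_\delta$ for expectation in the new model. The validity part of Proposition 2 does not use stability, so
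$$
E_\delta\sum_{u,b}(R_{ub}-\theta_uA_{ub})=\delta\,E_\delta\sum_{u,b}A_{ub}.
$$
The statistics have polynomial growth, so we may differentiate under the Gaussian integral at $\delta=0$. The score $\sum_{u\in\mathcal S}\sum_tX^{a_0}_{ut}\varepsilon_{ut}/\sigma_u^2$ thus has covariance $E\sum_{u,b}A_{ub}\ge\pi_0nK/2$ with $\sum_{u,b}m_{ub}$. Its variance is at most $CnT$. The Cauchy–Schwarz inequality gives $\Omega\ge cnT$. ∎

**Corollary 1.** Each row has $s=0$. By (4.2) and a union bound, the probability that some row estimate has error above $\delta/2$ is at most $C_qN_1^{1-q\epsilon}$. This tends to zero for $q>1/\epsilon$. On the complementary event, estimates within a group differ by at most $\delta$, and estimates from different groups differ by more than $\delta$. The estimated groups then equal the true ones. Each true group satisfies Assumption 5 and has $s=0$, so Theorem 4 applies. ∎
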